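\documentclass[journal]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{^\intercal}
\newcommand{\setdef}[2]{\{#1 \; | \; #2\}}

\begin{document}
\title{Accelerated Safe Gradient Flow:\\ A Short Proof of the Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter gives a short proof of the theorem of Gao and Mart\'{i}nez
that the accelerated safe gradient flow (A-SGF) converges at the
Nesterov rate when its second barrier gain is large. We apply the
differential operator of the barrier constraint to the error
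$x-x^\star$ and multiply the equation of motion by the result. This
produces a Lyapunov function with no free parameter, whose decay
follows by adding three relations. The theorem is recovered with its
original sets and constants. The argument also weakens the gain
condition and shows that the objective gap decays at the full nominal
rate, which cannot be improved in general.
\end{abstract}

\section{Introduction}
Control barrier functions (CBFs) turn an unconstrained optimization
flow into one that is feasible at all times, by altering it as little
as a set of barrier inequalities permits. For gradient descent, the
result is the safe gradient flow of Allibhoy and
Cort\'{e}s~\cite{AC}. It is natural to seek the same for momentum
methods~\cite{Polyak,Nesterov}. Their continuous-time model converges
with exponent $1/\sqrt\kappa$ in place of $1/\kappa$, where $\kappa$
is the condition number of the objective~\cite{WRJ}.

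Several constrained flows with momentum are known. Primal-dual
flows~\cite{He} control the constraint violation asymptotically, and
the flow of Muehlebach and Jordan~\cite{MJ} attains the accelerated
rate while allowing the velocity to jump. Gao and
Mart\'{i}nez~\cite{GM} introduced the \emph{accelerated safe gradient
flow} (A-SGF), which filters the acceleration through high-order
CBFs~\cite{XB} and so has a continuous velocity. Their main
result~\cite[Theorem~IV.8]{GM} gives barrier gains for which the
exponent $1/\sqrt\kappa$ survives the filter.

Their proof, the only one we know, repairs the nominal energy in
stages. After a shift by the optimal multiplier, the work of the filter
is expressed through the safety force. This leaves a mixed term, which
a correction to the energy cancels. The correction creates a squared
gradient of the wrong sign, which is offset by another term with a free
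weight $\gamma$. The resulting cross term is then absorbed by Young's
inequality. Two further lemmas bound the multipliers of the filter.

We express the work of the filter through the \emph{acceleration}
instead. The first correction then enters with the opposite sign, the
cancellation is exact, and the later repairs are unnecessary. The
contributions are threefold. First, we derive the rate from one
dissipation inequality and a one-line multiplier estimate, using no
result of~\cite{GM}. The decay of the particular Lyapunov function
of~\cite{GM} is a short consequence. Second, our gain condition is
weaker: for affine constraints it is of order $\kappa^{1/2}$ rather
than $\kappa^{3/2}$. Finally, we obtain the sharp exponent
$1/\sqrt\kappa$ for the objective gap, where Remark~4.1 of the revised
version of~\cite{GM} gives half of it.

The ingredients have precedents. The nominal energy estimate is
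standard~\cite{WRJ}, and matching the first gain to the rate appears
in~\cite{MJ,GM}. Testing a projection inequality at the minimizer is
the classical approach to continuous gradient
projection~\cite{Antipin,Bolte}. Gradient--velocity terms in an
energy~\cite{HJ} and multiplier bounds from a Slater point~\cite{NO}
are also classical. The uniform feasibility margin, the size estimates
on the correction, and the exit-time argument are adapted
from~\cite{GM}.\footnote{\emph{Notation:} $[k]:=\{1,\dots,k\}$,
$\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_1$ is the $1$-norm.
Vector inequalities are componentwise, and $\preceq$ is the
semidefinite order. A dot is the derivative along the flow, and
$D_ag:=\dot g+ag$ for $a\in\real$. Thus $D_ag\le0$ means that
$e^{at}g$ is nonincreasing.}

\section{Preliminaries and Problem Formulation}
This section recalls the setting of~\cite{GM} and states the theorem to
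be proved.

\subsection{Constrained Optimization and Optimality Conditions}
The task is to minimize $J(x)$ over $x\in\real^n$ subject to
$h(x)\ge0$, where $h=[h_i]_{i=1}^k$.

\begin{assumption}[Convexity]\label{as:cvx}
$J\in C^2$ is $\mu$-strongly convex and $L$-smooth. Each $h_i\in C^2$
is concave, and $h(\bar x)>0$ for some $\bar x$.
\end{assumption}

Let $x^\star$ be the minimizer and $\lambda^\star\ge0$ a KKT
multiplier. Put $s:=\sqrt{\mu/L}=1/\sqrt\kappa$,
$\nu:=\lambda^\star/L$, $\varepsilon:=x-x^\star$, and
\begin{equation*}
  f:=\frac{J-J(x^\star)}{L},\qquad F:=f-\nu\T h,\qquad r:=\nabla F .
\end{equation*}
By the KKT conditions, $F$ and $r$ vanish at $x^\star$. Since the $h_i$
are concave,
\begin{equation}\label{eq:F}
  s^2I\preceq\nabla^2f\preceq\nabla^2F,\qquad
  F\ge\tfrac{s^2}{2}\|\varepsilon\|^2 .
\end{equation}
For a state $z=(x,v)\in\real^{2n}$, let $u:=v+s\varepsilon$ and
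\begin{equation*}
  W:=f+\tfrac12\|u\|^2,\qquad W_F:=F+\tfrac12\|u\|^2 .
\end{equation*}
Then $\|v\|^2\le2\|u\|^2+2s^2\|\varepsilon\|^2\le4W_F$. In particular,
$W_F$ is coercive and positive definite about $(x^\star,0)$.

\subsection{Accelerated Safe Gradient Flow}
Consider the heavy-ball dynamics with a safety force $q$,
\begin{equation}\label{eq:flow}
  \dot x=v,\qquad \dot v=-2sv-\nabla f(x)+q .
\end{equation}
Writing $w:=\dot u=\dot v+sv$, the second equation becomes
\begin{equation}\label{eq:motion}
  q=w+sv+\nabla f .
\end{equation}
As in~\cite[Theorem~IV.8]{GM}, all first-order gains equal $s$ and all
second-order gains equal one number $c>0$, called $c_2$ there. The
barrier functions are
\begin{align*}
  \varphi_{i,1}&:=D_sh_i=\nabla h_i\T v+sh_i,\\
  \varphi_{i,2}&:=D_cD_sh_i
   =\nabla h_i\T w+v\T\nabla^2h_i\,v+c\,\varphi_{i,1}.
\end{align*}
At a fixed state, $\varphi_{i,2}$ is affine in $q$ with gradient
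$\nabla h_i$.

\begin{definition}[A-SGF~\cite{GM}]
The A-SGF is~\eqref{eq:flow} with $q$ chosen at each state by the
quadratic program (QP) of minimizing $\frac12\|q\|^2$ subject to
$\varphi_2\ge0$.
\end{definition}

The QP is \emph{strictly feasible} if some force gives $\varphi_2>0$.
Its solution is characterized by
\begin{equation}\label{eq:kkt}
  q=\sum_{i=1}^k\lambda_i\nabla h_i,\quad
  \lambda\ge0,\quad\varphi_2\ge0,\quad\lambda\T\varphi_2=0 .
\end{equation}
We write $H:=-\sum_i\lambda_i\nabla^2h_i\succeq0$. A solution that
starts in
\begin{equation*}
  \mathcal S:=\setdef{z}{h\ge0,\ \varphi_1\ge0}
\end{equation*}
stays there, because $e^{ct}\varphi_1$, and hence $e^{st}h$, is
nondecreasing.

\subsection{Problem Formulation}
Fix $z_0=(x_0,v_0)\in\mathcal S$ and let $E_0:=W_F(z_0)$. Given $M>0$
and $\gamma>2M/s$, the Lyapunov function of~\cite{GM} is
\begin{equation*}
  \mathcal W^c:=W_F-\frac{U+\gamma F}{c},\qquad
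  U:=r\T v+\frac s2\|v\|^2 .
\end{equation*}
Fix a baseline gain $c_0>B_\gamma:=\gamma+M/s+4s$ and a positive level
$\rho\ge(1+B_\gamma/c_0)E_0$. The working set is
\begin{gather*}
  \mathcal K:=\setdef{z\in\mathcal S}{\Phi(z)\le\rho},\quad\text{where}\\
  \text{(a) }\ \Phi=\mathcal W^{c_0}\qquad\text{or}\qquad
  \text{(b) }\ \Phi=(1-B_\gamma/c_0)W_F .
\end{gather*}
This covers both versions of the theorem. Choice (a), with
$\rho=(1+B_\gamma/c_0)E_0$, is the set $\mathcal K^0$ of the original
version.\footnote{Requiring $\rho>0$ omits only the trivial case
$E_0=0$, in which that set reduces to the equilibrium
$z_0=(x^\star,0)$.} Choice (b), with $\rho=(1-B_\gamma/c_0)R$, is the
set $\setdef{z\in\mathcal S}{W_F\le R}$ of the revised version. The
hypotheses $R>E_0$ and $c_0>\frac{R+E_0}{R-E_0}B_\gamma$ made there
imply our condition on $\rho$.

\begin{assumption}[Bounds on the working set]\label{as:K}
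On $\mathcal K\cup\{z_0\}$, the QP with gain $c_0$ is strictly
feasible, and
\begin{equation}\label{eq:M}
  \nabla^2F\preceq MI,\qquad \|r\|^2\le2MF .
\end{equation}
\end{assumption}

\begin{remark}\label{rem:M}
The pair~\eqref{eq:M} is the form in which both versions of~\cite{GM}
use the $M$-smoothness of $F$, and we read that hypothesis in this
sense. The second bound is automatic on any sublevel set of $F$ on
which the first holds, as in the revised version. Indeed, the flow
$\dot y=-r(y)$ stays in that set and tends to $x^\star$. Along it,
$2MF-\|r\|^2$ has derivative $-2r\T(MI-\nabla^2F)r\le0$ and limit $0$,
so it is nonnegative.
\end{remark}

Finally, let $\bar c_h\ge0$ be any constant such that
\begin{equation}\label{eq:ch}
  v\T Hv\le\bar c_h\|v\|^2\quad
  \text{on $\mathcal K$, for all $c\ge c_0$},
\end{equation}
and let
\begin{equation*}
  C_\gamma:=\frac{s^2}{2}+\bar c_h+
  \frac{M(\gamma-2s)^2}{2(s\gamma-2M)} .
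\end{equation*}
The content of~\cite[Theorem~IV.8]{GM} is the following.

\begin{problem}\label{prob}
Show that $\mathcal K$ is compact, that a finite $\bar c_h$ exists, and
that the following holds for every $c>\max\{2C_\gamma/s,c_0\}$. On
$\mathcal K$, the function $\mathcal W^c$ is positive definite and
$D_s\mathcal W^c\le0$. The trajectory from $z_0$ remains in
$\mathcal K$, and $\|x(t)-x^\star\|^2=O(e^{-st})$.
\end{problem}

\section{Acceleration-Preserving Gains}
We first prove a dissipation inequality that holds for every gain, and
then use it to solve Problem~\ref{prob}.

\subsection{Dissipation Inequality}
The filter constrains $D_cD_sh$, so we multiply~\eqref{eq:motion} by
$D_cD_s\varepsilon=w+cu$. The energy that appears, and its counterpart
with $F$ in place of $f$, are
\begin{equation*}
  V:=W+\frac1c\Big(\nabla f\T v+\frac s2\|v\|^2\Big),\qquad
  V_F:=W_F+\frac Uc .
\end{equation*}

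\begin{lemma}[Time derivative of $V$]\label{lem:V}
Under Assumption~\ref{as:cvx}, wherever the QP is feasible,
\begin{align}
  cD_sV_F&\le cD_sV\notag\\
  &\le v\T(\nabla^2f+H)v-\frac{s(c+s)}{2}\|v\|^2-\|w\|^2 .
  \label{eq:key}
\end{align}
\end{lemma}

\begin{proof}
Concavity gives $h_i-\nabla h_i\T\varepsilon\ge h_i(x^\star)\ge0$, so
$\varphi_{i,1}\ge\nabla h_i\T u$. Hence, by~\eqref{eq:kkt},
\begin{equation}\label{eq:one}
  q\T(w+cu)-v\T Hv\le\lambda\T\varphi_2=0 .
\end{equation}
Differentiating and substituting~\eqref{eq:motion}, we get
\begin{align}
  D_sW&=q\T u-\tfrac s2\|v\|^2
   +s\big[f-\nabla f\T\varepsilon+\tfrac{s^2}{2}\|\varepsilon\|^2\big]
   \notag\\
  &\le q\T u-\tfrac s2\|v\|^2,\label{eq:two}
\end{align}
since strong convexity bounds the bracket by $f(x^\star)=0$. Likewise,
using $\nabla f+sv=q-w$,
\begin{multline}\label{eq:three}
  D_s\big(\nabla f\T v+\tfrac s2\|v\|^2\big)\\
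  =(q-w)\T w+v\T\nabla^2f\,v-\tfrac{s^2}{2}\|v\|^2 .
\end{multline}
Add~\eqref{eq:one}, $c$ times~\eqref{eq:two}, and~\eqref{eq:three}.
The force $q$ cancels, and the bound on $cD_sV$ remains. Finally,
$c(V-V_F)=\nu\T D_ch$, so $cD_s(V-V_F)=\nu\T\varphi_2\ge0$.
\end{proof}

\subsection{Second-Order Gain Condition}
The right side of~\eqref{eq:key} is nonpositive for large $c$, provided
that the multipliers do not grow with $c$.

\begin{lemma}[Multiplier bound]\label{lem:mult}
If the QP with gain $c_0$ is strictly feasible on a compact subset of
$\mathcal S$, then $\lambda$ is bounded on that subset, uniformly in
$c\ge c_0$.
\end{lemma}

\begin{proof}
A strictly feasible force keeps a positive margin at nearby states. By
compactness, there are $m,Q>0$ such that each state admits a force
$\bar q$ with $\|\bar q\|\le Q$ and $\varphi_{i,2}(\bar q)\ge m$ for
all $i\in[k]$. Raising the gain preserves this, since $\varphi_1\ge0$.
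By~\eqref{eq:kkt},
\begin{equation*}
  m\|\lambda\|_1\le\lambda\T\big(\varphi_2(\bar q)-\varphi_2(q)\big)
  =q\T(\bar q-q)\le Q^2/4 .\qedhere
\end{equation*}
\end{proof}

On such a set, $-\nabla^2h_i\preceq\bar H_iI$ for some constants
$\bar H_i$. Thus~\eqref{eq:ch} holds there with
$\bar c_h=\frac{Q^2}{4m}\max_i\bar H_i$, and also with the larger value
$\frac{2Q^2}{m}\sum_i\bar H_i$ constructed in~\cite{GM}.

\begin{remark}\label{rem:exist}
The vector field is assumed locally Lipschitz in~\cite{GM}, but we do
not need this. For fixed $c$, the strictly feasible states form an open
set, on which the last display bounds $\lambda$ locally. The
conditions~\eqref{eq:kkt} pass to limits and determine $q$, so $q$ is
continuous there. Solutions therefore exist by Peano's theorem, and a
maximal solution confined to a compact subset is defined for all
$t\ge0$.
\end{remark}

\begin{theorem}[Gains for $1/\sqrt\kappa$ convergence]\label{thm:main}
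Under Assumptions~\ref{as:cvx} and~\ref{as:K}, the set $\mathcal K$ is
compact, contains $z_0$, and admits a finite $\bar c_h$. Let
$c\ge c_0$.

\emph{(i)} Suppose that
\begin{equation}\label{eq:gain}
  s(c+s)/2\ge\min\{1,M\}+\bar c_h .
\end{equation}
Then $V_F$ is positive definite and $D_sV_F\le0$ on $\mathcal K$. Every
maximal solution from $z_0$ remains in $\mathcal K$ for all $t\ge0$,
and
\begin{equation}\label{eq:rate}
  \frac{s^2}{2}\|x(t)-x^\star\|^2\le W_F(z(t))
  \le\frac{c+B_\gamma}{c-B_\gamma}\,E_0\,e^{-st}.
\end{equation}

\emph{(ii)} If $c>2C_\gamma/s$, then~\eqref{eq:gain} holds. Moreover,
$\mathcal W^c$ is positive definite and $D_s\mathcal W^c\le0$ on
$\mathcal K$.
\end{theorem}

\begin{proof}
On $\mathcal K\cup\{z_0\}$, \eqref{eq:M} gives
$|r\T v|\le\frac MsF+\frac s2\|v\|^2$. Since $\gamma>2M/s$ and
$\|v\|^2\le4W_F$, it follows that
$-\frac\gamma2F\le U\le(B_\gamma-\gamma)W_F$. Hence, for
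$c_0\le b\le c$,
\begin{equation}\label{eq:chain}
  \big(1-\tfrac{B_\gamma}{b}\big)W_F\le\mathcal W^{b}\le V_F
  \le\big(1+\tfrac{B_\gamma-\gamma}{b}\big)W_F .
\end{equation}
For the middle step, note that $U+\gamma F\ge0$, so
$V_F-\mathcal W^b\ge(2U+\gamma F)/c\ge0$. With $b=c$, \eqref{eq:chain}
shows that $V_F$ and $\mathcal W^c$ are positive definite. With
$b=c_0$, it gives, for either choice of $\Phi$,
\begin{equation*}
  (1-B_\gamma/c_0)W_F\le\Phi\le V_F,\qquad V_F(z_0)<\rho .
\end{equation*}
So the closed set $\mathcal K$ is bounded and contains $z_0$, and
Lemma~\ref{lem:mult} provides $\bar c_h$.

(i) On $\mathcal K$ we have $\nabla^2f\preceq\min\{1,M\}I$, so
\eqref{eq:key} and~\eqref{eq:gain} give $D_sV_F\le D_sV\le0$. As long
as the solution has stayed in $\mathcal K$,
\begin{equation*}
  \Phi(z(t))\le V_F(z(t))\le e^{-st}V_F(z_0)<\rho .
\end{equation*}
The solution cannot leave $\mathcal S$, so it could leave $\mathcal K$
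only through $\Phi=\rho$, which is excluded. By Remark~\ref{rem:exist}
it is defined for all $t\ge0$, and~\eqref{eq:chain} with $b=c$
gives~\eqref{eq:rate}.

(ii) It remains to match the constants of~\cite{GM}. Let
$N:=C_\gamma-\bar c_h+s^2/2$, so that the hypothesis reads
$s(c+s)/2>N+\bar c_h$. Completing the square shows that, for every $v$,
\begin{equation}\label{eq:N}
  \max_{y\in\real^n}\Big\{\|y+sv\|^2-\gamma y\T v
  -\frac{s\gamma}{2M}\|y\|^2\Big\}=N\|v\|^2 .
\end{equation}
Taking $y=-2Mv/s$ and using $M\ge s^2$, we get
$N\ge(2M/s-s)^2\ge M$. This proves~\eqref{eq:gain}.

Next, $c\mathcal W^c=cV_F-2U-\gamma F$, and by~\eqref{eq:F},
\begin{align*}
  2D_sU&=2(r+sv)\T w+v\T(2\nabla^2F-s^2I)v\\
  &\ge-\|r+sv\|^2-\|w\|^2+v\T\nabla^2f\,v .
\end{align*}
Also $D_sF\ge r\T v+\frac{s}{2M}\|r\|^2$ by~\eqref{eq:M}. Combining
these with~\eqref{eq:key}, and using~\eqref{eq:N} at $y=r$, gives
\begin{equation*}
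  cD_s\mathcal W^c\le\big(N+\bar c_h-s(c+s)/2\big)\|v\|^2\le0 .\qedhere
\end{equation*}
\end{proof}

This solves Problem~\ref{prob}. The convergence proof is complete after
part (i), where $\gamma$ appears only because the sets and constants
of~\cite{GM} are written in terms of it. Identity~\eqref{eq:N} is the
Young inequality step of~\cite{GM}, and serves only to recover their
threshold and their function $\mathcal W^c$.

Since Lemma~\ref{lem:V} controls $V$ as well as $V_F$, it also bounds
the objective gap $J(x)-J(x^\star)=Lf(x)$.

\begin{corollary}[Objective gap]\label{cor:gap}
Under the conditions of Theorem~\ref{thm:main}(i), for all $t\ge0$,
\begin{equation*}
  \nu\T h(x_0)\le e^{st}f(x(t))
  \le\max\Big\{f(x_0),\ \frac{c\,V(z_0)}{c-s}\Big\}.
\end{equation*}
In particular, the exponent $s$ is exact whenever
$\lambda_i^\star h_i(x_0)>0$ for some $i$.
\end{corollary}

\begin{proof}
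We have $D_cf\le cV\le cV(z_0)e^{-st}$ and $c>B_\gamma>s$. Multiplying
by $e^{ct}$ and integrating gives
\begin{equation*}
  e^{ct}f(x(t))\le f(x_0)+\frac{c\,V(z_0)}{c-s}\big(e^{(c-s)t}-1\big),
\end{equation*}
which implies the upper bound. The lower bound holds because
$f=F+\nu\T h\ge\nu\T h$ and $e^{st}h$ is nondecreasing.
\end{proof}

\section{Example}
We compare the two gain conditions for affine constraints. Here
$\bar c_h=0$, and $M=1$ is valid everywhere by Remark~\ref{rem:M}. The
QP is strictly feasible at every state, because the acceleration
$\dot v=-(c+s)v-cs(x-\bar x)$ gives $\varphi_2=cs\,h(\bar x)>0$.

Any $c>3/s+4s$ satisfies~\eqref{eq:gain} and exceeds $B_\gamma$ for
$\gamma$ close to $2/s$. Taking $c_0=c$, Theorem~\ref{thm:main}(i) and
Corollary~\ref{cor:gap} then apply to every $z_0\in\mathcal S$. In
contrast, the lower bound on $N$ shows that $c>2C_\gamma/s$ requires
\begin{equation*}
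  c>\frac2s\Big(\frac2s-s\Big)^2-s
\end{equation*}
for every $\gamma$. For $\kappa=100$, the two thresholds are $30.4$ and
$7920.1$. For curved constraints, $\bar c_h$ enters both conditions in
the same way and may dominate them.

\section{Conclusion}
This letter derived the accelerated rate of the A-SGF from a single
dissipation inequality, obtained by multiplying the dynamics by the
barrier operator applied to the error. The inequality yields both
versions of the theorem of Gao and Mart\'{i}nez, a weaker sufficient
condition on the second-order gain, and the sharp exponent for the
objective gap.

\end{document}
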